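# An Optimal Two-Stage Mechanism for Eliciting Estimates from Agents Who Choose Their Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines an optimal payment rule for buying real-valued estimates from agents who have private costs and can choose the whole distribution of their errors. An agent's cost is a private multiple of the Fisher information of that distribution, or of a known generalisation of it, and payments are translation invariant. We show that every bounded rule with a best response is dominated by a two-valued rule with the same range and the same utility for the agent. The two-valued rule induces an estimate that is at least as good for every true value and every loss that grows with the error, however many estimates are fused. Combined with an auction, it is worst-case optimal among deterministic truthful mechanisms that hire the $k$ cheapest agents, pay the others nothing, and obey the same per-agent limits on expected payments and fines. For Fisher information and one supplier, we find the exact trade-off between these limits. Even with unlimited fines, the best worst-case payment is $\pi^2/3-2\approx1.29$ times the second-lowest cost of the required precision. With $k$ suppliers and unlimited fines, the corresponding factor for the sum of the per-agent limits is $1+\Theta(k^{-1/2})$.

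## 1 INTRODUCTION

A centre that buys a forecast usually sees neither the work behind it nor what that work cost. It must therefore find a cheap supplier, motivate that supplier to work, and obtain an honest report. Moreover, a forecaster decides how to work as well as how hard. It can reduce its typical error, or it can guard against a rare large one, and the payment rule determines which it prefers.

Miller et al. [14] scale a proper scoring rule to induce effort when costs are known. Papakonstantinou et al. [17] handle unknown costs by setting the scale through a second-price auction. Their winner produces more precision than was requested, and the centre pays for the excess. After comparing the quadratic, spherical and logarithmic rules, they ask which rule minimises this loss, and how to buy and fuse several estimates. Fusion is treated for Gaussian estimates in [18], and related procurement problems are studied in [3, 4, 7, 13, 16].

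The closest optimality result is due to Wu [20]. He characterises when a prize for small errors maximises precision under a payment cap, for an agent with known costs who can only rescale a fixed noise distribution. Li et al. [12] optimise bounded scoring rules for a binary choice of effort. Whitmeyer and Zhang [19] allow any experiment, but take its cost as known and ask how to implement a given one.

Here the cost is private, the agent chooses its error distribution, and the centre optimises over all translation-invariant payment rules. We make the following contributions:

- We prove that a *tolerance rule*, which pays a reward for small errors and charges a fine otherwise, induces the most effective estimate in the sense of Lehmann [11] among rules with the same range and agent utility. The same rule therefore serves every loss that grows with the error.
- We use it in a truthful two-stage mechanism. This is worst-case optimal among deterministic truthful mechanisms that hire the $k$ cheapest agents, pay the others nothing, and obey the same per-agent limits.
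- When cost is proportional to Fisher information, we compute the unavoidable loss. For one supplier we give it exactly for every limit on fines, and it is never below $\pi^2/3-3\approx29\%$. For $k$ suppliers with unlimited fines, the excess in the per-agent limits is of order $k^{-1/2}$.

Section 2 gives the model and section 3 introduces tolerance rules. Section 4 presents the mechanism and proves its properties. Section 5 evaluates its payments, and section 6 concludes.

## 2 INFORMATION ELICITATION PROBLEM

A centre wants to estimate $x_0\in\mathbb R$, which it will observe later. It hires $k$ of $N>k$ risk-neutral agents. A hired agent $i$ reports $x_i=x_0+e_i$, and privately chooses the density $f$ of its error $e_i$. Errors are independent, and their distributions do not depend on $x_0$.

Any absolutely continuous density of finite cost may be chosen. Write $s=-f'/f$ on $\{f>0\}$ for its *log-slope*. Agent $i$ incurs the cost $c_iC(f)$, where $c_i>0$ is private and

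$$C(f)=\int \Psi(s)\,f .$$

The function $\Psi$ is known. It is even, strictly convex and continuously differentiable, with $\Psi(0)=0$, $\Psi'(s)\to\infty$ as $s\to\infty$, and $\Psi(2s)/\Psi(s)$ bounded. For example, $\Psi(s)=|s|^q$ with $q>1$ makes the cost of a Gaussian estimate of precision $\theta$ proportional to $\theta^{q/2}$.

We call $\Psi(s)=s^2$ the *Fisher case*, since $C$ is then Fisher information (see [6] for its use as a cost). A Gaussian estimate then costs $c_i\theta$, as in the evaluation in [17]. By the Cramér–Rao inequality, no estimate with mean squared error at most $1/\theta$ is cheaper. The additional choices thus change only the ways in which an agent can exploit a payment rule.

Note that $f$ describes the *reported* error. Biasing a report leaves $C$ unchanged, and adding independent noise cannot raise it, so these misreports are covered by the choice of $f$.

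We compare estimates following Lehmann [11]. One list of $k$ error densities is *at least as effective* as another if, for every estimator $\delta$ based on the second list, there is an estimator $\bar\delta$ based on the first such that

$$\Pr(\bar\delta>x_0+t)\le\Pr(\delta>x_0+t),\qquad \Pr(\bar\delta<x_0-t)\le\Pr(\delta<x_0-t) \tag{1}$$

for all $x_0$ and all $t\ge0$. We also require $\bar\delta$ to be translation equivariant whenever $\delta$ is. The first list is then at least as good for every prior, and for every loss that grows as the estimate moves away from $x_0$ on either side. In particular it has at least the same *precision*, defined as the reciprocal of the least mean squared error of an equivariant estimator.

Agents bid their costs, and $p$ denotes the $(k+1)$-th lowest bid. A mechanism is *admissible with limits* $(P,F)$, where $P,F>0$, if it meets three conditions:

1. It is deterministic, hires the $k$ lowest bidders, and pays the others nothing. Payments may depend on all bids, on the errors of all hired agents, and on further messages such as a reported precision.
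2. It has a pure ex post equilibrium with truthful bids and finite, non-negative expected utilities. A deviation may combine a false bid with any density and message.
3. No payment is below $-Fp$. For every profile of costs, no agent's expected payment in equilibrium exceeds $Pp$.

In the Fisher case we also allow $F=\infty$. The challenge is to find the admissible mechanism whose estimates are most effective in the worst case over costs.

## 3 SCORING RULES AND TOLERANCE RULES

### 3.1 Scaled Scoring Rules

Consider one supplier with linear costs and a required precision $\theta_0$. If precision were observable, a second-price auction would pay $p\theta_0$. Let $r$ be the ratio of the second-lowest cost to the lowest. For Gaussian agents, the quadratic, spherical and logarithmic rules of [17] multiply this payment by

$$2r-1,\qquad 4r^{1/3}-3,\qquad 1+\ln r$$

respectively. All three factors are unbounded.

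If errors had to be Gaussian, steep penalties in the spirit of Mirrlees [15] would almost remove the loss. A suitably scaled penalty on $e^{2m}$ gives the expected payment $p\theta_0\,[1+(1-(\theta_0/\theta)^m)/m]$, which is at most $(1+1/m)p\theta_0$. Theorem 4 shows that this is impossible once agents can reshape their errors.

### 3.2 Tolerance Rules

Let $H(\sigma)=\max_s(\sigma s-\Psi(s))$. This function is even and continuous, and increases from $0$ to $\infty$ on $[0,\infty)$. Moreover,

$$\sigma s\le\Psi(s)+H(\sigma),\quad\text{with equality exactly when }\sigma=\Psi'(s). \tag{2}$$

Given $P,F>0$, let $\sigma_F>0$ solve $H(\sigma_F)=F$, and put

$$Z(\sigma)=\int_0^\sigma\frac{d\tau}{P+H(\tau)},\qquad L=Z(\sigma_F).$$

The *tolerance rule* is

$$w_{P,F}(e)=\begin{cases}P&\text{if }|e|\le L,\\-F&\text{otherwise.}\end{cases}$$

Let $\bar\sigma=Z^{-1}$ on $[-L,L]$, extended by $\pm\sigma_F$ outside, and define $\bar s$ by $\Psi'(\bar s)=\bar\sigma$. Let $f_{P,F}$ be the density with log-slope $\bar s$. It is even and log-concave, because $\bar s$ is odd and non-decreasing. By construction,

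$$w_{P,F}=\bar\sigma'-H(\bar\sigma)\quad\text{almost everywhere.} \tag{3}$$

In the Fisher case, with $\alpha=\arctan\sqrt{F/P}$, we obtain $L=2\alpha/\sqrt P$ and

$$f_{P,F}(e)\propto\begin{cases}\cos^2(\sqrt P\,e/2)&\text{if }|e|\le L,\\ \cos^2\!\alpha\;\exp(-\sqrt F(|e|-L))&\text{otherwise.}\end{cases} \tag{4}$$

For $F=\infty$ we take $\alpha=\pi/2$, so the density vanishes outside $(-L,L)$. Densities of this type are familiar from minimising Fisher information in robust statistics [8]. In the Fisher case, (3) says that the tolerance rule is the Hyvärinen score [9] of (4).

## 4 OPTIMAL ELICITATION MECHANISM FOR UNKNOWN COSTS

The mechanism keeps the two stages of [17].

1. **First Stage**
   - The centre announces $k$, $P$ and $F$, and collects bids.
   - It hires the $k$ lowest bidders, breaking ties in a fixed order, and sets $p$ to the next bid.
2. **Second Stage**
   - Each hired agent produces and reports an estimate $x_i$.
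   - After observing $x_0$, the centre pays it $p\,w_{P,F}(x_i-x_0)$.

No report of precision is needed, because an agent's cost determines the density it chooses.

### 4.1 Economic Properties of the Mechanism

We establish three properties:

1. Tolerance rules dominate all rules with the same range and agent utility.
2. The mechanism is truthful and individually rational, and always delivers estimates at least as effective as $k$ copies of $f_{P,F}$.
3. No admissible mechanism with the same limits can guarantee more.

The proofs use three lemmas. The first identifies the response to a tolerance rule.

**Lemma 1.** *Suppose that an agent with cost $tC(f)$ faces $w_{P,F}$.*

*(i) If $t=1$, its unique best response is $f_{P,F}$ and its utility is zero.*

*(ii) If $t>1$, every density gives it negative utility.*

*(iii) If $t<1$, its utility is positive, and its unique best response is $f_{P',F'}$ for some $P'\ge P$ and $F'\ge F$.*

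*Proof.* Let $F$ be finite. Then $\bar\sigma$ is bounded and Lipschitz. Equation (3), integration by parts and (2) give

$$\int w_{P,F}\,f=\int(\bar\sigma s-H(\bar\sigma))f\le C(f).$$

Equality holds exactly when $f'=-\bar sf$ almost everywhere, that is, when $f=f_{P,F}$. Since $C(f)>0$ for every density, this proves (i), (ii) and the sign of the utility in (iii).

The tolerance $L(P,F)$ is continuous, decreasing in $P$ and increasing in $F$. On the segment

$$P'+F'=(P+F)/t,\qquad P'\ge P,\quad F'\ge F,$$

it is therefore at least $L(P,F)$ at one end and at most $L(P,F)$ at the other. At a point of equality, $w_{P,F}$ differs from $t\,w_{P',F'}$ by a constant. Applying (i) to $w_{P',F'}$ completes (iii).

If $F=\infty$, finite utility requires $f$ to vanish outside $[-L,L]$, and the payment is then $P$. Wirtinger's inequality gives $C(f)=4\int((\sqrt f)')^2\ge\pi^2/L^2=P$, with equality only for $f_{P,\infty}$. All three claims follow. □

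Call a density $f$ *$(P,F)$-inducible* if, for an agent with cost $C$, it is a best response to some rule $w$, with finite utility $u$, where

$$w-u\ge-F\ \text{ everywhere},\qquad w-u\le P\ \text{ almost everywhere on }\{f>0\}.$$

Such a density may be skewed or have many modes. The next lemma shows that its log-slope can never rise faster than that of $f_{P,F}$ does at the same value.

**Lemma 2.** *Let $f$ be $(P,F)$-inducible. On $\{f>0\}$ there is a locally absolutely continuous function $z$, with values in $[-L,L]$ (in $(-L,L)$ if $F=\infty$), such that $s=\bar s(z)$ and $z'\le1$ almost everywhere.*

*Proof.* For a non-negative function $g$ with log-slope $s_g$, let

$$U(g)=\int(w-u-\Psi(s_g))\,g .$$

This is homogeneous in $g$, so optimality gives $U(g)\le0=U(f)$. Put

$$J(x)=\int_{-\infty}^x(w-u-\Psi(s))f,$$

and note that $J(\pm\infty)=0$.

Let $\eta$ be smooth with $\eta'$ compactly supported. For small $|\epsilon|$, the function $f(1+\epsilon\eta)$ has log-slope $s-\epsilon\eta'/(1+\epsilon\eta)$. Convexity and the growth condition bound $\Psi$ and $|\Psi'|$ on $[s-1,s+1]$ by a constant times $1+\Psi(s)$. We may therefore differentiate $U$ at $\epsilon=0$, which gives

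$$0=\int J'\eta+\int\Psi'(s)f\eta'=\int(\Psi'(s)f-J)\,\eta' .$$

Hence $J=\Psi'(s)f$ almost everywhere. On $\{f>0\}$, the function $\sigma=J/f$ is locally absolutely continuous and equals $\Psi'(s)$ almost everywhere. By (2),

$$\sigma'=w-u-\Psi(s)+\sigma s=w-u+H(\sigma)\le P+H(\sigma).$$

Thus $z=Z(\sigma)$ satisfies $z'\le1$. If $F=\infty$, then $Z$ maps $\mathbb R$ onto $(-L,L)$ and we are done.

For finite $F$, it remains to show that $|\sigma|\le\sigma_F$. Choose $b>0$ with $\Psi'(b)=\sigma_F$, so that $F+\Psi(b)=b\sigma_F$. Fix $x$ with $f(x)>0$. Let $g$ equal $f$ up to $x$, and let $g(y)=f(x)e^{-b(y-x)}$ for $y>x$. Then

$$0\ge U(g)\ge J(x)-(F+\Psi(b))f(x)/b=(\sigma(x)-\sigma_F)f(x).$$

Replacing the left tail in the same way gives $0\ge-J(x)-\sigma_Ff(x)$. So $|\sigma|\le\sigma_F$, and therefore $|z|\le L$ and $s=\bar s(z)$. □

The third lemma converts this local bound into a bound on every statistical test. Write $\bar f=f_{P,F}$. Let $G$ be its distribution function, and let $G^{-1}$ be the inverse, extended continuously to $[0,1]$ with possibly infinite end values.

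**Lemma 3.** *Let $f$ be $(P,F)$-inducible, let $\varphi:\mathbb R\to[0,1]$ be measurable, and put $\beta(x)=\int\varphi(x+e)f(e)\,de$. Then $x-G^{-1}(\beta(x))$ is non-decreasing in $x$.*

*Proof.* Fix $\zeta$ with $\bar f(\zeta)>0$, and put

$$a=\bar s(\zeta),\qquad K=\int(\bar s-a)_+\bar f=\bar f(\zeta)-a(1-G(\zeta)).$$

We first show that

$$\int(s-a)_+f\le K. \tag{5}$$

As in Stein's method, we use an auxiliary function. On $\{\bar f>0\}$ define

$$h(y)=\begin{cases}K\,G(y)/\bar f(y)&\text{if }y\le\zeta,\\ 1-(a+K)(1-G(y))/\bar f(y)&\text{if }y\ge\zeta.\end{cases}$$

The two expressions agree at $\zeta$. Differentiating $h\bar f$ shows that $h$ is continuously differentiable, with

$$h'-h\bar s=K-(\bar s-a)_+ .$$

Now $K\ge0$, and $a+K=\int\max(\bar s,a)\bar f\ge\int\bar s\bar f=0$. Log-concavity makes $G/\bar f$ non-decreasing and $(1-G)/\bar f$ non-increasing. Hence $h'\ge0$ and $0\le h\le1$.

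With $z$ from Lemma 2, almost everywhere on $\{f>0\}$,

$$(h(z)f)'=(h'(z)z'-h(z)s)f\le(h'(z)-h(z)\bar s(z))f=(K-(s-a)_+)f .$$

Finite cost implies that $f'$ is integrable, so $f$ tends to zero at both ends of every component of $\{f>0\}$. Integrating over each component and summing proves (5).

Next, $\beta$ is continuously differentiable, with $\beta'(x)=\int\varphi(x+e)s(e)f(e)\,de$. Where $0<\beta(x)<1$, take $\zeta=-G^{-1}(\beta(x))$, so that $1-G(\zeta)=\beta(x)$. By (5) and the symmetry of $\bar f$,

$$\beta'(x)\le\int(s-a)_+f+a\beta(x)\le\bar f(\zeta)=\bar f(G^{-1}(\beta(x))).$$

Thus $G^{-1}\circ\beta$ has derivative at most $1$ wherever $0<\beta<1$.

Finally, let $x<x'$. If $\beta(x')\le\beta(x)$, the claim is immediate. Otherwise, integrate the derivative bound over a subinterval on which $\beta$ passes from $\beta(x)$ to $\beta(x')$ and lies strictly between them in the interior. □

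We can now prove the three properties. The estimator in the next proof is Lehmann's quantile construction [11]; see also [10] for its relation to pairwise tests. Lemma 3 lets us use it without assuming that $f$ has a monotone likelihood ratio.

**Theorem 1.** *If $f_j$ is $(P_j,F_j)$-inducible for $j=1,\dots,k$, then $(f_{P_1,F_1},\dots,f_{P_k,F_k})$ is at least as effective as $(f_1,\dots,f_k)$.*

*Proof.* First let $k=1$. Given an estimator $\delta$, let $\beta_a(x)$ be the probability that $\delta>a$ when $x_0=x$, and put

$$\tau(a)=a-G^{-1}(\beta_a(a)).$$

For $a<a'$, Lemma 3 and the inequality $\beta_{a'}\le\beta_a$ give

$$\tau(a)\le a'-G^{-1}(\beta_a(a'))\le\tau(a').$$

For an estimate $y$ with error density $\bar f$, define $\bar\delta(y)=\sup\{a:\tau(a)<y\}$. Then $\bar\delta>a$ implies $y>\tau(a)$, and $\bar\delta<a$ implies $y\le\tau(a)$. Also $\Pr(y>\tau(a))=G(x_0-\tau(a))$.

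If $a\ge x_0$, Lemma 3 gives $x_0-\tau(a)\le G^{-1}(\beta_a(x_0))$. Hence $\Pr(\bar\delta>a)\le\Pr(\delta>a)$.

If $a\le x_0$, it gives the reverse inequality, and hence $\Pr(\bar\delta<a)\le\Pr(\delta\le a)$. Taking limits from below in $a$ yields $\Pr(\bar\delta<a)\le\Pr(\delta<a)$. This proves (1), which also shows that $\bar\delta$ is almost surely finite.

For $k>1$, replace one estimate at a time, holding the values of the others fixed in the construction. The inequalities hold for every $x_0$ and all such values, so by independence they survive averaging over the other estimates. The supremum may be taken over rational $a$, so the new estimator is jointly measurable. The construction commutes with a common shift of all estimates, so it preserves equivariance. □

In particular, suppose that a rule with infimum $m$ and supremum $M$, both finite, has a best response with utility $u$. Then $u<M$ because costs are positive. Also $u>m$, since otherwise Lemma 2 would apply for every $F>0$ and force $s=0$. The rule $u+w_{M-u,\,u-m}$ takes only the values $m$ and $M$, leaves the agent the same utility, and induces an estimate that is at least as effective.

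**Theorem 2.** *In the two-stage mechanism, bidding truthfully and then choosing the density of Lemma 1 is a dominant strategy. The mechanism is admissible with limits $(P,F)$. For every profile of costs, its estimates are at least as effective as $k$ copies of $f_{P,F}$.*

*Proof.* If agent $i$ is hired, $p$ is the $k$-th lowest of the other bids, and its payment does not depend on other estimates. By Lemma 1 with $t=c_i/p$, being hired is profitable when $c_i<p$, neutral when $c_i=p$, and unprofitable when $c_i>p$. A truthful bid selects the best outcome in each case and gives non-negative utility. All payments lie in $[-Fp,Pp]$, so the mechanism is admissible.

Each hired agent chooses some $f_{P',F'}$ with $P'\ge P$ and $F'\ge F$. By Lemma 1(i), $f_{P,F}$ is $(P',F')$-inducible. Theorem 1 gives the last claim. □

**Theorem 3.** *Take any admissible mechanism with limits $(P,F)$. When all agents have the same cost, $k$ copies of $f_{P,F}$ are at least as effective as the estimates it obtains. The two-stage mechanism is therefore optimal in the worst case over costs, simultaneously for all losses that grow with the error.*

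*Proof.* Let every cost equal $p$, and fix a hired agent with equilibrium density $f$. Hold its bid, its messages and the others' behaviour fixed. Let $pw(e)$ be its expected payment when its own error is $e$, and let $pu$ be its utility. Then $f$ is a best response to $w$ at cost $C$, and $u\ge0$.

Suppose instead that this agent's cost were $c>p$. A truthful bid would lose and earn nothing. Bidding $p$ and choosing $f$ would earn $pu-(c-p)C(f)$, which must therefore be at most zero. Letting $c\downarrow p$ gives $u=0$.

Now suppose that its cost were $c<p$. The $(k+1)$-th lowest truthful bid would still be $p$, so its equilibrium utility would be at most $Pp$. It could bid $p$ and choose any density $g$. Letting $c\downarrow0$ gives $\int wg\le P$ for every $g$ of finite cost with compact support in $\{f>0\}$.

Since $wf$ is integrable, $w$ is locally integrable on $\{f>0\}$. Take $g$ to be normalised copies of the bump $\exp(-1/(1-y^2))$ shrinking to a Lebesgue point of $w$. These have finite cost because $\Psi$ grows at most polynomially. It follows that $w\le P$ almost everywhere on $\{f>0\}$.

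As $w\ge-F$, the density $f$ is $(P,F)$-inducible. This holds for every hired agent, so Theorems 1 and 2 complete the proof. □

In the Fisher case with $F=\infty$, the mechanism needs less than we have assumed. First, agent $i$'s cost may be any private, strictly increasing function $c_i(\cdot)$ of Fisher information, and these functions may cross. A hired agent always chooses $f_{P,\infty}$, so bidding $c_i(P)/P$ is dominant.

Second, if $k\ge2$, the centre need not observe $x_0$. It can fine an agent whose estimate differs from another's by more than $2L$. When the others use $f_{P,\infty}$, this has positive probability exactly when the agent's own error exceeds $L$ in size. The agent thus faces the same rule as before, and the same behaviour is an ex post equilibrium. It need not be the only equilibrium.

## 5 ANALYTICAL EVALUATION

We now compute what the centre must pay in the Fisher case. We begin with one supplier, where $P/\theta_0$ bounds the ratio of the expected payment to the benchmark $p\theta_0$.

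**Theorem 4.** *In the Fisher case with $k=1$, an admissible mechanism with limits $(P,F)$ can guarantee precision $\theta_0$ if and only if $P\ge\kappa(\alpha)\theta_0$, where $\alpha=\arctan\sqrt{F/P}$ and*

$$\kappa(\alpha)=\frac43(\alpha+\cot\alpha)^2-2+\frac{2\cot^3\alpha}{3(\alpha+\cot\alpha)} .$$

*In particular, $P\ge(\pi^2/3-2)\theta_0$ is always necessary, and is sufficient when $F=\infty$. No finite $P$ suffices if $F<2\theta_0$.*

*Proof.* By Theorems 2 and 3, the best guaranteed precision is the reciprocal of the variance of $f_{P,F}$. In (4), put $y=\sqrt P\,e/2$ and $q=\cot\alpha$. The unnormalised mass is

$$\alpha+\sin\alpha\cos\alpha+q\cos^2\alpha=\alpha+q .$$

The unnormalised second moment is

$$\frac{\alpha^3}3+\frac{\alpha^2\sin2\alpha+\alpha\cos2\alpha}2-\frac{\sin2\alpha}4+\cos^2\!\alpha\Big(\alpha^2q+\alpha q^2+\frac{q^3}2\Big)=\frac{(\alpha+q)^3}3-\frac{\alpha+q}2+\frac{q^3}6 .$$

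Hence the variance of $e$ is $\kappa(\alpha)/P$.

By Theorem 1, this variance is non-increasing in both $P$ and $F$. At $F=\infty$ it equals $(\pi^2/3-2)/P$. For finite $F$ it equals $\kappa(\alpha)\tan^2\!\alpha/F$, which tends to $2/F$ as $P\to\infty$. □

The variance bound for $F=\infty$ is a one-dimensional relative of Chiti's inequality for membrane eigenfunctions [5]. Table 1 shows that a moderate fine comes close to it.

**Table 1.** Optimal limits for one supplier, as multiples of $p\theta_0$.

| $\alpha$ | $\pi/4$ | $\pi/3$ | $5\pi/12$ | $\pi/2$ |
|---|---|---|---|---|
| Fine | 2.62 | 4.79 | 18.4 | $\infty$ |
| Worst-case payment | 2.62 | 1.60 | 1.32 | 1.29 |

This is a worst-case comparison. When the two lowest costs are within a factor of about $1.33$, the logarithmic rule of [17] pays less than $1.29\,p\theta_0$.

We turn to several suppliers and unlimited fines. Let $\rho_k$ be the least value of $kP/\theta_0$ for which an admissible mechanism guarantees fused precision $\theta_0$. Weighted averaging cannot improve on $\rho_1$, since at equal costs every error has variance at least $\rho_1/P$. Non-linear fusion does improve on it.

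**Theorem 5.** *In the Fisher case with $F=\infty$, for every $k\ge1$,*

$$1+\frac{3}{64\sqrt k}\le\rho_k\le1+\frac4{\sqrt k}.$$

*Proof.* By Theorems 2 and 3 and scaling, we may take $P=4$. The errors then have density $\frac2\pi\cos^2e$ on $(-\pi/2,\pi/2)$, with log-slope $s=2\tan e$ and $\mathbb E s^2=4$. We have $\rho_k=4kR$, where $R$ is the least mean squared error of an equivariant estimator. The error of such an estimator is $e_1$ plus a function of the differences $e_j-e_1$, so $R$ is the expected variance of $e_1$ given those differences.

*Upper bound.* The Brascamp–Lieb inequality [2] states that a density proportional to $e^{-V}$ on an interval, with $V''>0$, has variance at most $\mathbb E[1/V'']$. Applied to the conditional density of $e_1$, it gives

$$R\le\mathbb E\Big[1\Big/\Big(2\sum_jX_j\Big)\Big],\qquad X_j=\sec^2e_j .$$

Here $X_j\ge1$, $\mathbb EX_j=2$, and

$$\mathbb E[X_j;X_j>k]=\tfrac4\pi\arcsin k^{-1/2}\le2/\sqrt k,\qquad \mathbb E[X_j^2;X_j\le k]=\tfrac4\pi\sqrt{k-1}.$$

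Consequently $\mathbb E\min(X_j,k)^2\le4\sqrt k$. Let $A$ be the average of the variables $\min(X_j,k)$. Then

$$A\ge1,\qquad 0\le2-\mathbb EA\le\min(1,2/\sqrt k),\qquad \operatorname{Var}A\le4/\sqrt k .$$

Therefore

$$\rho_k\le\mathbb E\frac2A=1+\mathbb E\frac{2-A}2+\mathbb E\frac{(2-A)^2}{2A}\le1+\frac1{\sqrt k}+\frac3{\sqrt k}.$$

*Lower bound.* We use a weighted Cramér–Rao argument, as in [1]. Put

$$d=\frac1{4\sqrt k},\qquad \chi(e)=\min\Big(1,\frac{\cos e}d\Big),\qquad g=\chi s-\chi',\qquad T=\sum_jg(e_j)\prod_{l\ne j}\chi(e_l).$$

The error $\varepsilon$ of the best equivariant estimator is bounded, and increases at unit rate under a common shift of the $e_j$. Integrating by parts in that direction gives $\mathbb E[\varepsilon T]=(\mathbb E\chi)^k$. Since $g$ is odd and $\chi$ is even, the terms of $T$ are orthogonal, so $\mathbb ET^2\le k\,\mathbb Eg^2$.

Where $\cos e<d$ we have $g=3\sin e/d$, and elsewhere $g=s$. Substituting $y=\cos e$ and using $d\le1/4$,

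$$\mathbb Eg^2=4+\frac4\pi\int_0^d\Big(\frac{9y^2}{d^2}-4\Big)\sqrt{1-y^2}\,dy\le4+\frac4\pi(3-\sqrt{15})\,d\le4-d,$$

$$1-\mathbb E\chi\le\frac4\pi\int_0^d\frac{y^2\,dy}{\sqrt{1-y^2}}\le\frac{d^3}2 .$$

The Cauchy–Schwarz inequality now gives

$$\rho_k\ge\frac{(1-d^3/2)^{2k}}{1-d/4}\ge\frac{1-kd^3}{1-d/4}\ge1+\frac3{64\sqrt k}.\qquad\square$$

## 6 CONCLUSIONS

We considered agents who choose their error distributions at a private multiple of a generalised Fisher information. For such agents, a reward for staying within a tolerance and a fine for leaving it dominate every other translation-invariant rule with the same range and agent utility. With a uniform-price auction, this rule is worst-case optimal among admissible mechanisms, for any number of suppliers and every loss that grows with the error.

In the Fisher case, this answers a worst-case form of the question in [17] about minimising the centre's loss. With one supplier, the least loss is $\pi^2/3-3$ times the benchmark. With $k$ suppliers and unlimited fines, non-linear fusion reduces the excess in the per-agent limits to order $k^{-1/2}$.

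Two directions remain open. The first is to widen the class of mechanisms, by allowing random allocation, payments that are not translation invariant, or a single budget shared among suppliers. The second is to minimise the average payment under a known distribution of costs, where tolerance rules need not be optimal.

## REFERENCES

[1] B. Z. Bobrovsky, E. Mayer-Wolf and M. Zakai, 'Some classes of global Cramér–Rao bounds', *Annals of Statistics*, 15, (1987).

[2] H. J. Brascamp and E. H. Lieb, 'On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation', *Journal of Functional Analysis*, 22, (1976).

[3] M. Braverman and G. Oshri, 'Contracting experts with unknown cost structures', arXiv:1404.7239, (2014).

[4] Y. Cai, C. Daskalakis and C. Papadimitriou, 'Optimum statistical estimation with strategic data sources', in *Proc. COLT*, (2015).

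[5] G. Chiti, 'A bound for the ratio of the first two eigenvalues of a membrane', *SIAM Journal on Mathematical Analysis*, 14, (1983).

[6] B. Hébert and M. Woodford, 'Neighborhood-based information costs', *American Economic Review*, 111, (2021).

[7] Y. Hu, M. J. Wainwright and S. Bates, 'Buying data of unknown quality: statistical information procurement auctions', arXiv:2604.08821, (2026).

[8] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[9] A. Hyvärinen, 'Estimation of non-normalized statistical models by score matching', *Journal of Machine Learning Research*, 6, (2005).

[10] I. Jewitt, 'Information order in decision and agency problems', working paper, (2007).

[11] E. L. Lehmann, 'Comparing location experiments', *Annals of Statistics*, 16, (1988).

[12] Y. Li, J. D. Hartline, L. Shan and Y. Wu, 'Optimization of scoring rules', in *Proc. ACM EC*, (2022).

[13] Y. Luo, N. B. Shah, J. Huang and J. Walrand, 'Parametric prediction from parametric agents', arXiv:1602.07435, (2016).

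[14] N. Miller, P. Resnick and R. Zeckhauser, 'Eliciting informative feedback: the peer-prediction method', *Management Science*, 51, (2005).

[15] J. A. Mirrlees, 'The theory of moral hazard and unobservable behaviour: part I', *Review of Economic Studies*, 66, (1999).

[16] K. Osband, 'Optimal forecasting incentives', *Journal of Political Economy*, 97, (1989).

[17] A. Papakonstantinou, A. Rogers, E. H. Gerding and N. R. Jennings, 'A truthful two-stage mechanism for eliciting probabilistic estimates with unknown costs', in *Proc. ECAI*, (2008).

[18] A. Papakonstantinou, A. Rogers, E. H. Gerding and N. R. Jennings, 'Mechanism design for the truthful elicitation of costly probabilistic estimates in distributed information systems', *Artificial Intelligence*, 175, (2011).

[19] M. Whitmeyer and K. Zhang, 'Buying opinions', arXiv:2202.05249, (2022).

[20] F. Wu, 'Incentivizing information acquisition', arXiv:2410.13978, (2024, revised 2026).
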